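# A primal-dual algorithm with one contractive inner step per iteration, and the exact complexity of inexact fixed-point iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inexact primal-dual algorithms usually solve a subproblem to increasing accuracy, or else test a relative error criterion and correct the step. We show that neither is needed if the inner solver, from any starting point, reduces the distance to the subproblem solution by a known factor $q<1$. An anchored primal-dual algorithm that calls this solver once per iteration has fixed-point residual at most $D/(1+Nt)$ after $N$ calls, where $t=(1-q)/(1+q)$ and $D$ is the initial distance to the saddle points. Under an error bound with known modulus $\theta$, a restarted version needs $\mathcal O(\theta t^{-1}\log(D/\varepsilon))$ calls to reach distance $\varepsilon$.

These results come from an exact minimax theorem. Let a $\lambda$-Lipschitz map on a Hilbert space, $0<\lambda\le1$, be accessible only through such a solver. We determine, including the constant, the smallest residual that a deterministic method can guarantee with $N$ calls in dimension at least $3N+2$. For $\lambda<1$ the optimal factor per call is $(\lambda+q)/(1+\lambda q)$. In this model, grouping calls into inner loops of prescribed length is strictly suboptimal. For high-dimensional saddle point problems, the order $D/(1+Nt)$ remains optimal among deterministic methods with free access to the coupling operator and the other function.

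**Keywords** Saddle point problems · Inexact primal-dual algorithm · Warm start · Halpern iteration · Oracle complexity · Linear convergence

**Mathematics subject classification** 90C25 · 90C47 · 47J26 · 65Y20

## 1 Introduction

We consider the saddle point problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ f(x)+\langle Kx,y\rangle-g(y), \tag{1}$$

where $\mathcal X,\mathcal Y$ are Euclidean spaces, $K$ is linear with $\|K\|=L$, and $f,g$ are proper closed convex functions. The primal-dual algorithm (PDA) of [7, 12] iterates the map $P(x,y)=(\hat x,\hat y)$ given by

$$\hat x=\operatorname{prox}_{\tau f}(x-\tau K^*y),\qquad \hat y=\operatorname{prox}_{\sigma g}\big(y+\sigma K(2\hat x-x)\big). \tag{2}$$

In many applications $\operatorname{prox}_{\sigma g}$ has to be computed by an inner iterative method. One then wants to know how much inner work is necessary.

One line of research prescribes summable errors [13, 22], so that the subproblems are solved more and more accurately. Another uses relative error criteria in the tradition of Solodov and Svaiter [24]; see [1, 13, 14]. Our starting point is the algorithm I-PDA of Jiang, Wu, Cai and Zhang [14]. It runs the inner method until a subgradient residual passes a test, and then uses that residual in a correction step. Its iterates converge, and under calmness with modulus $\theta$ its rate corresponds to $\mathcal O(\theta^2\log(1/\varepsilon))$ outer iterations. The analysis shows only that each inner loop is finite, but the experiments in [14, Table 1] average between one and about two inner iterations per outer iteration. This suggests asking whether the inner loop, the test and the correction can all be dropped, and what one inner iteration is worth.

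A fixed inner budget is known to suffice in particular situations, such as linear inner iterations [5], specific nested schemes [8] and strongly convex problems [18]. For a general contractive solver, the usual warm start can make PDA diverge however small the contraction factor is (Section 2.2). Similarly, when errors are only known to be proportional to the residual, the tolerances established in [25] for descent-ascent and extragradient methods shrink with the condition number.

We answer both questions for solvers that reduce the error of any starting point by a known factor $q<1$. The results are as follows.

1. **One call per iteration suffices.** With an anchor and a shifted warm start, PDA has a nonergodic $\mathcal O(1/N)$ residual, and needs no subgradient, stopping test or correction. The whole sequence converges if the true factor is strictly below $q$ (Theorem 2). Under an error bound with known modulus, restarting gives a complexity linear in $\theta$ (Theorem 3).

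2. **The value of a call can be computed exactly.** For a $\lambda$-Lipschitz map and calls with prescribed factors $q_0,\dots,q_{N-1}$, the deterministic minimax residual in high dimension is $\mathcal E_ND$ (Theorems 1 and 4), where
$$\mathcal E_N=\begin{cases}\dfrac{(1-\lambda^2)\rho_N}{1-\lambda\rho_N},\quad \rho_N=\displaystyle\prod_{k<N}\frac{\lambda+q_k}{1+\lambda q_k}, & 0<\lambda<1,\\[3mm] \dfrac{2}{1+\sum_{k<N}\frac{1-q_k}{1+q_k}}, & \lambda=1.\end{cases} \tag{3}$$
Thus, for a nonexpansive map, a call with factor $q$ is worth exactly $(1-q)/(1+q)$ exact evaluations.

3. **The order is optimal for problem (1) itself,** in high dimension, even for deterministic methods that know $f$ and $K$ (Theorem 5). Here the constants are not matched.

The closest earlier result is that of Park and Ryu [21], who obtained (3) for exact evaluations, that is, for $q_k\equiv0$. It builds on Halpern's iteration [11] and its sharp analyses by Lieder [16] and Kim [15]. See [9] for a recent counterpart for ADMM. For $q_k\equiv0$, our method and our hard example reduce to those of [21].

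Several other ingredients have precedents. Improving the previous estimate of a vector, instead of estimating it afresh, is the principle of EF21 [23]. The factor $(1-q)/(1+q)$ occurs in the optimal stepsize for error-feedback gradient descent [4]. Shifted warm starts are used in Catalyst [17]. Accelerated fixed-point methods are known to tolerate errors controlled by successive differences [6, 20], and we do not claim that mechanism. The contributions here are the exact bound (3) with its matching lower bound, and the reduction of (2) to this model with no loss in $q$.

Section 2 fixes the notation and the model. Section 3 gives the algorithm and its analysis, and Section 4 treats linear convergence. The lower bounds are proved in Section 5. Section 6 contains applications and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notations and basic concepts

We write $u=(x,y)$. Throughout, the set $\widehat{\mathcal U}$ of saddle points of (1) is nonempty and $\tau\sigma L^2<1$. The operator

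$$G=\begin{pmatrix}\tau^{-1}I&-K^*\\-K&\sigma^{-1}I\end{pmatrix}$$

is then positive definite, and

$$\|(a,b)\|_G^2=\tfrac1\sigma\|b-\sigma Ka\|^2+\tfrac1\tau\|a\|^2-\sigma\|Ka\|^2\ \ge\ \tfrac1\sigma\|b-\sigma Ka\|^2. \tag{4}$$

The optimality conditions of (2) read

$$G(u-Pu)\in\big(\partial f(\hat x)+K^*\hat y,\ \partial g(\hat y)-K\hat x\big). \tag{5}$$

The right-hand side is a monotone operator evaluated at $Pu$. Hence $P$ is firmly nonexpansive in the $G$-norm [12], and $2P-I$ is nonexpansive with fixed point set $\widehat{\mathcal U}$.

We measure accuracy by $\|u-Pu\|_G$. This controls the KKT mapping used in [14],

$$R(u)=\big(x-\operatorname{prox}_f(x-K^*y),\ y-\operatorname{prox}_g(y+Kx)\big).$$

Indeed, (5) gives $\|R(Pu)\|\le\|G(u-Pu)\|$, and $R$ is $(2+L)$-Lipschitz. Therefore

$$\|R(u)\|\le C_G\|u-Pu\|_G \tag{6}$$

with a constant $C_G$ depending only on $\tau,\sigma,L$.

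### 2.2 Inexact subproblem solution

**Assumption 1** *There are a known $q\in[0,1)$ and a procedure $\mathscr G$ which, given any $\bar y,y\in\mathcal Y$, returns a point $\mathscr G(\bar y,y)$ with*

$$\|\mathscr G(\bar y,y)-\operatorname{prox}_{\sigma g}(\bar y)\|\le q\,\|y-\operatorname{prox}_{\sigma g}(\bar y)\|.$$

The procedure may be nonlinear and may change from call to call. It returns nothing except the point. Examples are given in Section 6.

Starting $\mathscr G$ at the current $y$ does not work, as a variant of the rotation example of [24] shows. Take $\mathcal X=\mathcal Y=\mathbb C$, $f=g=0$, $K=\epsilon I$, $\tau=\sigma=1$ and $\mathscr G(\bar y,y)=\bar y+\mathrm iq(y-\bar y)$. The inexact PDA is then a linear iteration with eigenvalues $1\pm\mathrm i\epsilon\sqrt{1-\mathrm iq}+\mathcal O(\epsilon^2)$. For every $q>0$, one of them lies outside the unit disc when $\epsilon$ is small.

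The following notion applies to any fixed-point problem.

**Definition 1** Let $T$ be a self-map of a real Hilbert space and let $F=I-T$. A *$q$-call* at the point $u$ with guess $w$ returns some vector $\tilde v$ with

$$\|\tilde v-F(u)\|\le q\,\|w-F(u)\|.$$

Equivalently, it improves the approximation $u-w$ of $T(u)$ by the factor $q$.

**Lemma 1** *Let $T=2P-I$ on $\mathcal X\times\mathcal Y$ with the $G$-norm. Given $u=(x,y)$ and $s=(s_x,s_y)$, compute $\hat x$ from (2) and set*

$$\tilde y=\mathscr G\big(y+\sigma K(2\hat x-x),\ y_{\rm in}\big),\qquad y_{\rm in}=y-s_y+\sigma K(\hat x-x+s_x).$$

*Let $\tilde u=(\hat x,\tilde y)$. Under Assumption 1, $2(u-\tilde u)$ is the answer to a $q$-call at $u$ with guess $2s$.*

*Proof* Write $u-s-Pu=(a,b)$. Then $b-\sigma Ka=y_{\rm in}-\hat y$. By (4),

$$\|\tilde u-Pu\|_G^2=\tfrac1\sigma\|\tilde y-\hat y\|^2\le\tfrac{q^2}{\sigma}\|y_{\rm in}-\hat y\|^2\le q^2\|u-s-Pu\|_G^2 .$$

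Since $F(u)=2(u-Pu)$, this is the claim. □

## 3 A primal-dual algorithm with one inner step

**Algorithm 1**

0. Choose $u^0$. Set $s^0=0$, $t=\frac{1-q}{1+q}$ and $\psi_k=\frac{1+t}2+kt$. For $k=0,1,\dots$ perform steps 1–3.

1. Compute $\tilde x^k=\operatorname{prox}_{\tau f}(x^k-\tau K^*y^k)$.

2. Call the inner solver once:
$$\tilde y^k=\mathscr G\big(y^k+\sigma K(2\tilde x^k-x^k),\ \ y^k-s_y^k+\sigma K(\tilde x^k-x^k+s_x^k)\big).$$

3. With $\tilde u^k=(\tilde x^k,\tilde y^k)$, update
$$s^{k+1}=\frac{\psi_k}{\psi_{k+1}}(u^k-\tilde u^k),\qquad u^{k+1}=u^0+\frac{\psi_k}{\psi_{k+1}}(u^k-u^0)-2t\,s^{k+1}.$$

The output after $N\ge1$ calls is

$$z^N=u^0+\frac{\psi_{N-1}}{1+Nt}\Big(u^{N-1}-u^0-(1+t)(u^{N-1}-\tilde u^{N-1})\Big).$$

The horizon $N$ need not be known in advance. If $Kx^k$ and $Ks_x^k$ are updated recursively, each iteration applies $K$ and $K^*$ once, as PDA does.

We analyse a more general scheme. Let $T$ be $\lambda$-Lipschitz on a real Hilbert space, $0<\lambda\le1$, and let $q_0,q_1,\ldots\in[0,1)$. Define

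$$t_k=\frac{1-q_k}{1+q_k},\qquad r_k=\frac{\lambda+q_k}{1+\lambda q_k},\qquad \gamma_k=r_kr_{k+1},\qquad \delta_k=\frac{1-q_kq_{k+1}}{(1+\lambda q_k)(1+\lambda q_{k+1})},$$

$$\omega_0=\lambda r_0,\qquad \omega_{k+1}=\gamma_k\omega_k,\qquad \psi_0=\frac1{1+\lambda q_0},\qquad \psi_{k+1}=\psi_k+\delta_k\omega_k .$$

Starting from $u^0$ and $w^0=0$, let $\tilde v^k$ be the answer to a $q_k$-call at $u^k$ with guess $w^k$, and set

$$u^{k+1}=u^0+\frac{\psi_k}{\psi_{k+1}}\big(u^k-u^0-\delta_k\tilde v^k\big),\qquad w^{k+1}=\frac{\psi_k}{\psi_{k+1}}\,\gamma_k\tilde v^k . \tag{7}$$

Clearing denominators gives

$$1-\gamma_k=(1-\lambda^2)\delta_k,\qquad \delta_k+\frac{q_k}{\lambda(1+\lambda q_k)}=\frac{\gamma_k}{\lambda(\lambda+q_{k+1})}. \tag{8}$$

By induction, with $\rho_k=\prod_{j<k}r_j$,

$$\omega_k=\lambda r_k\rho_k^2,\qquad (1-\lambda^2)\psi_k=1-\omega_k. \tag{9}$$

For $\lambda=1$ we have

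$$r_k=\omega_k=1,\qquad \delta_k=\frac{t_k+t_{k+1}}2,\qquad \psi_k=\frac{1+t_k}2+\sum_{j<k}t_j. \tag{10}$$

By Lemma 1, Algorithm 1 is therefore (7) with $T=2P-I$, $\lambda=1$, $q_k\equiv q$ and $w^k=2s^k$. Its output $z^N$ is the point $u^N$ obtained when $q_N$ is replaced by $0$. This replacement is free, because no call is made at $u^N$.

Introduce the quadratic form

$$Q(a,b)=\lambda^2\|a\|^2-\|a-b\|^2 .$$

The Lipschitz property of $T$ says that $Q(u-u',F(u)-F(u'))\ge0$. With $v^k=F(u^k)$, put

$$\Psi_k=\psi_kQ(u^k-u^0,v^k)+\frac{\psi_k^2}{\omega_k}\Big(\lambda^2\|v^k\|^2+\lambda q_k\|v^k-w^k\|^2\Big).$$

The next lemma is the main estimate.

**Lemma 2** *We have $\Psi_0=0$. If $q_k>0$, then for an arbitrary vector $\tilde v^k$ in (7),*

$$\Psi_{k+1}-\Psi_k\le\frac{\lambda\psi_k^2}{\omega_k}\Big(\frac1{q_k}\|v^k-\tilde v^k\|^2-q_k\|v^k-w^k\|^2\Big). \tag{11}$$

*If $q_k=0$ and $\tilde v^k=v^k$, then $\Psi_{k+1}\le\Psi_k$. In particular, $\Psi_k\le0$ for all $k$ when every $\tilde v^k$ answers a $q_k$-call.*

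*Proof* Since $Q(0,v^0)=-\|v^0\|^2$, $w^0=0$ and $\omega_0=\lambda(\lambda+q_0)\psi_0$, we have $\Psi_0=0$.

Drop the index $k$ and mark the index $k+1$ by a plus sign. Let $h=(u-u^0,v)$ and

$$V=\psi v,\qquad W=\psi\tilde v,\qquad E=V-W,\qquad A=V^+-\gamma W=\psi^+(v^+-w^+).$$

Every quadratic form satisfies

$$Q(\psi^+h^+-\psi h)=\psi\psi^+Q(h^+-h)+(\psi^+-\psi)\big(\psi^+Q(h^+)-\psi Q(h)\big).$$

Here $Q(h^+-h)\ge0$ and $\psi^+-\psi=\delta\omega$. By (7), $\psi^+h^+-\psi h=(-\delta W,V^+-V)$. Hence

$$\omega\big(\psi^+Q(h^+)-\psi Q(h)\big)\le\tfrac1\delta\,Q(-\delta W,V^+-V). \tag{12}$$

The first identity in (8) gives $\delta W+V^+-V=A-E+\lambda^2\delta W$, and consequently

$$\tfrac1\delta Q(-\delta W,V^+-V)=\lambda^2\Big((1-\gamma)\|W\|^2-2\langle A-E,W\rangle\Big)-\tfrac1\delta\|A-E\|^2 .$$

Expanding $V^+=A+\gamma W$ and $V=E+W$ shows that

$$(1-\gamma)\|W\|^2-2\langle A-E,W\rangle=\|V\|^2-\tfrac1\gamma\|V^+\|^2+\tfrac1\gamma\|A\|^2-\|E\|^2 .$$

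We insert these two identities into (12) and use $\omega^+=\gamma\omega$. The terms in $\|V\|^2$ and $\|V^+\|^2$ are those in the definition of $\Psi$, and we obtain

$$\omega(\Psi^+-\Psi)\le\frac{\lambda(\lambda+q^+)}{\gamma}\|A\|^2-\frac1\delta\|A-E\|^2-\lambda^2\|E\|^2-\lambda q\psi^2\|v-w\|^2. \tag{13}$$

Let $q>0$ and $\beta=q/(\lambda(1+\lambda q))$. By the second identity in (8) and the Cauchy–Schwarz inequality,

$$\frac{\lambda(\lambda+q^+)}{\gamma}\|A\|^2=\frac{\|A\|^2}{\delta+\beta}\le\frac{\|A-E\|^2}{\delta}+\Big(\lambda^2+\frac\lambda q\Big)\|E\|^2 .$$

Together with (13), this is (11). If $q=0$ and $E=0$, the right-hand side of (13) vanishes by (8). □

**Theorem 1** *Let $T$ be $\lambda$-Lipschitz on a real Hilbert space, $0<\lambda\le1$, with a fixed point $u^*$ such that $\|u^0-u^*\|\le D$. Run (7) with $N$ calls, of factors $q_0,\dots,q_{N-1}$, and set $q_N=0$. Then*

$$\|u^N-Tu^N\|\le\mathcal E_ND,$$

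*where $\mathcal E_N$ is given by (3). If the calls are random and satisfy $\mathbb E\|\tilde v^k-v^k\|^2\le q_k^2\,\mathbb E\|w^k-v^k\|^2$, the same bound holds for $(\mathbb E\|u^N-Tu^N\|^2)^{1/2}$.*

*Proof* Suppose first that $\lambda=1$. Then

$$Q(u^k-u^0,v^k)=Q(u^k-u^*,v^k)-2\langle v^k,u^0-u^*\rangle\ge-2D\|v^k\|.$$

It follows that

$$\Psi_k\ge\big(\psi_k\|v^k\|-D\big)^2-D^2+q_k\psi_k^2\|v^k-w^k\|^2. \tag{14}$$

As $\Psi_k\le0$, we get $\|v^k\|\le2D/\psi_k$. By (10), $\psi_N=1+\sum_{k<N}t_k$, which proves the claim.

Now let $\lambda<1$ and $\epsilon=1-\lambda^2$. We have $\epsilon Q(a,b)=\lambda^2\|b\|^2-\|\epsilon a-b\|^2$. Thus $Q(u^N-u^*,v^N)\ge0$ means

$$\|\epsilon(u^N-u^*)-v^N\|\le\lambda\|v^N\|.$$

On the other hand, $\Psi_N\le0$ and (9) give

$$\|\epsilon(u^N-u^0)-v^N\|^2\ge\lambda^2\Big(1+\frac{\epsilon\psi_N}{\omega_N}\Big)\|v^N\|^2=\frac{\lambda^2}{\omega_N}\|v^N\|^2=\frac{\|v^N\|^2}{\rho_N^2},$$

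where we used $r_N=\lambda$. The triangle inequality yields $\epsilon D\ge(\rho_N^{-1}-\lambda)\|v^N\|$, as required.

For random calls, apply the result in the Hilbert space of square-integrable random vectors, on which $T$ acts pointwise. □

We now return to problem (1).

**Theorem 2** *Consider Algorithm 1, and let $D=\operatorname{dist}_G(u^0,\widehat{\mathcal U})$.*

*(i) Under Assumption 1, for all $k\ge0$ and $N\ge1$,*

$$\|u^k-Pu^k\|_G\le\frac D{\psi_k},\qquad \|z^N-Pz^N\|_G\le\frac D{1+Nt},\qquad \|z^N-u^0\|_G\le3D .$$

*(ii) Let $0<q<1$. Suppose that all but finitely many calls satisfy the inequality of Assumption 1 with a common factor $q'<q$, the other answers being arbitrary. Then*

$$\|u^k-Pu^k\|_G=\mathcal O(1/k),\qquad \sum_k\|\tilde u^k-Pu^k\|_G<\infty,$$

*and both $\{u^k\}$ and $\{\tilde u^k\}$ converge to the $G$-projection of $u^0$ onto $\widehat{\mathcal U}$.*

*Proof* All norms are $G$-norms, and $u^*$ denotes the projection of $u^0$.

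(i) The residual bounds follow from (14) and $F=2(I-P)$. Inequality (14) also gives $q\psi_k^2\|v^k-w^k\|^2\le D^2$, so that $\psi_k\|v^k-\tilde v^k\|\le D$. By (7) and (10),

$$\psi_{k+1}(u^{k+1}-u^*)=\delta_k(u^0-u^*)+\psi_k\big((1-\delta_k)u^k+\delta_kTu^k-u^*\big)+\delta_k\psi_k(v^k-\tilde v^k),$$

with $0<\delta_k\le1$. Hence

$$\psi_{k+1}\|u^{k+1}-u^*\|\le\psi_k\|u^k-u^*\|+2\delta_kD,$$

and $\|u^k-u^*\|\le2D$ by induction. The argument also covers the last step with $q_N=0$. Thus $\|z^N-u^0\|\le3D$.

(ii) By Lemma 1 and (11), for all large $k$,

$$\Psi_{k+1}\le\Psi_k-(q-q'^2/q)\,\psi_k^2\|v^k-w^k\|^2 .$$

Inequality (14) does not use the accuracy of the calls, and it gives $\Psi_k\ge-D^2$. Therefore $\sum_k\psi_k^2\|v^k-w^k\|^2<\infty$. Since $\Psi_k$ is bounded above, (14) also shows that $\psi_k\|v^k\|$ is bounded. As $\sum_k\psi_k^{-2}<\infty$, the Cauchy–Schwarz inequality gives $\sum_k\|\tilde v^k-v^k\|<\infty$.

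The iteration can now be written as

$$u^{k+1}=\beta_ku^0+(1-\beta_k)Su^k+e^k,\qquad S=(1-t)I+tT,\qquad \beta_k=\frac t{\psi_{k+1}},$$

with $\sum_k\|e^k\|<\infty$. We use Wittmann's theorem [26], [2, Theorem 30.1]. It states that if $S$ is nonexpansive with a fixed point, and $\beta_k\in(0,1)$ decreases to zero with $\sum\beta_k=\infty$, then the iteration with $e^k\equiv0$ converges from any starting point to the projection of $u^0$ onto the fixed points of $S$.

Start this error-free iteration from $u^m$ at time $m$. By nonexpansiveness it stays within $\sum_{k\ge m}\|e^k\|$ of $u^k$. Hence $\limsup_k\|u^k-u^*\|\le\sum_{k\ge m}\|e^k\|$ for every $m$, and $u^k\to u^*$. Finally, $u^k-\tilde u^k=\tilde v^k/2\to0$. □

Thus the errors are summable, although no accuracy is ever prescribed. Part (ii) also covers a solver whose contraction factor tends to zero, at an unknown rate, as the number of its iterations grows. One may take $q=1/2$ and let the inner iteration count tend to infinity arbitrarily slowly.

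## 4 Linear convergence

For $\lambda<1$, Theorem 1 already gives linear convergence. For problem (1), we assume instead that

$$\operatorname{dist}_G(u,\widehat{\mathcal U})\le\theta\,\|u-Pu\|_G\qquad\text{whenever }\|u-u^0\|_G\le6D. \tag{15}$$

Recall that $R^{-1}$ is calm at the origin for $\hat u\in\widehat{\mathcal U}$ if $\operatorname{dist}(u,\widehat{\mathcal U})\le\theta'\|R(u)\|$ near $\hat u$, for some $\theta'$. By (6), this implies (15) for $u^0$ close to $\hat u$, with $\theta$ proportional to $\theta'$.

If calmness holds at every saddle point, then (15) holds for every $u^0$, with $\theta$ depending on $u^0$. Indeed, finitely many of these neighbourhoods cover the saddle points in the ball, and $\|R\|$ is bounded away from zero on the rest of the ball.

**Theorem 3** *Suppose that Assumption 1 and (15) hold, and let $N=\lceil2\theta/t\rceil$. Put $u^{(0)}=u^0$, and let $u^{(j+1)}$ be the output $z^N$ of Algorithm 1 started at $u^{(j)}$. Then*

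$$\operatorname{dist}_G(u^{(j+1)},\widehat{\mathcal U})\le\tfrac12\operatorname{dist}_G(u^{(j)},\widehat{\mathcal U}),$$

*and there is $u^\infty\in\widehat{\mathcal U}$ with $\|u^{(j)}-u^\infty\|_G\le6D\,2^{-j}$. In particular, for $0<\varepsilon<D$, distance $\varepsilon$ to $\widehat{\mathcal U}$ is reached after $\lceil2\theta/t\rceil\lceil\log_2(D/\varepsilon)\rceil$ calls.*

*Proof* Let $D_j=\operatorname{dist}_G(u^{(j)},\widehat{\mathcal U})$ and suppose that $D_i\le2^{-i}D$ for $i\le j$. By Theorem 2(i),

$$\|u^{(j+1)}-u^0\|_G\le3\sum_{i\le j}D_i\le6D.$$

So (15) applies at $u^{(j+1)}$ and gives $D_{j+1}\le\theta D_j/(1+Nt)\le D_j/2$. The estimate $\|u^{(j+1)}-u^{(j)}\|_G\le3D_j$ yields the remaining claims. □

## 5 Lower bounds

A *deterministic method* chooses the point and the guess of each call, and finally its output, as arbitrary functions of the earlier answers. It may know $\lambda$, $D$ and the factors $q_k$. We make no linear span assumption, and we take the initial point to be $0$.

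The hard example is a closed chain of plane reflections, as in the Schur parametrization of orthogonal Hessenberg matrices [10]. It is hidden from the method by the rotation argument of Nemirovsky [19].

Fix $c>0$ and $q_0,\dots,q_n\in[0,1)$, at least one of which is zero. Let $\bar q_i=\sqrt{1-q_i^2}$. For $u\in\mathbb R^{n+1}$, define $\xi_0,\dots,\xi_{n+1}$ and $T_0u$ by

$$\xi_{i+1}=\bar q_iu_i+q_i\xi_i,\qquad \xi_0+\xi_{n+1}=c,\qquad (T_0u)_i=\lambda(\bar q_i\xi_i-q_iu_i). \tag{16}$$

These equations are solved uniquely by going round the chain from an index where $q_i=0$. With $r_i,t_i$ as in Section 3, set

$$a_i=\frac{\bar q_i}{1+\lambda q_i},\qquad \pi=\prod_{i=0}^nr_i,\qquad M=\begin{cases}(1-\pi^2)/(1-\lambda^2),&\lambda<1,\\ \sum_{i=0}^nt_i,&\lambda=1.\end{cases}$$

We have $1-r_i^2=(1-\lambda^2)a_i^2$, and $a_i^2=t_i$ when $\lambda=1$. Consequently,

$$\sum_ia_i^2\prod_{j<i}r_j^2=\sum_ia_i^2\prod_{j>i}r_j^2=M. \tag{17}$$

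**Lemma 3** *(i) The map $T_0$ is affine and $\|T_0u-T_0u'\|=\lambda\|u-u'\|$.*

*(ii) The residual $v=u-T_0u$ satisfies $\xi_{i+1}=r_i\xi_i+a_iv_i$.*

*(iii) $T_0$ has a unique fixed point, and its norm is $\lambda c\sqrt M/(1+\pi)$.*

*(iv) Suppose that $q_m=0$ and $u_k=\dots=u_m=0$. Then, for $k\le j\le m$,*

$$\xi_{j+1}=q_j\xi_j,\qquad \sum_{i=j}^m(T_0u)_i^2=\lambda^2\xi_j^2.$$

*Proof* (i) The map $(u_i,\xi_i)\mapsto((T_0u)_i/\lambda,\xi_{i+1})$ is a reflection of the plane, so it preserves the sum of squares. Apply this to the difference of two solutions of (16) and sum over $i$. The $\xi$-terms cancel, because $\xi_{n+1}=-\xi_0$ for a difference.

(ii) From (16), $u_i=(v_i+\lambda\bar q_i\xi_i)/(1+\lambda q_i)$. Substitute this into the formula for $\xi_{i+1}$.

(iii) If $v=0$, then (ii) gives $\xi_i=\frac c{1+\pi}\prod_{j<i}r_j$, and $u_i=\lambda a_i\xi_i$. So the affine map $I-T_0$ is injective, hence bijective. The norm follows from (17).

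(iv) The recursion is immediate from (16). It gives $(T_0u)_i^2=\lambda^2(\xi_i^2-\xi_{i+1}^2)$ for $k\le i\le m$, and $\xi_{m+1}=0$. □

Given orthonormal vectors $b_0,\dots,b_n$ in a Hilbert space, let $T$ act as $T_0$ on the coordinates along the $b_i$, and as $-\lambda I$ on their orthogonal complement. We call $T$ the *embedded chain*. It is $\lambda$-Lipschitz, and its unique fixed point has the norm given in Lemma 3(iii).

**Theorem 4** *Let $0<\lambda\le1$, $D>0$ and $q_0,\dots,q_{N-1}\in[0,1)$, and let the Hilbert space have dimension at least $3N+2$. For every deterministic method making $N$ calls with these factors, there are an affine $\lambda$-Lipschitz map $T$, with a unique fixed point of norm $D$, and admissible answers for which the output $u$ satisfies*

$$\|u-Tu\|\ge\mathcal E_ND .$$

*Hence the bound of Theorem 1 is the exact minimax value.*

*Proof* Use the chain with $n=N$ and $q_N=0$, and choose $c$ so that the fixed point has norm $D$.

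The vectors $b_k$ are chosen during the run. After the method submits $(u^k,w^k)$, choose $b_k$ orthogonal to $b_0,\dots,b_{k-1}$ and to all points and guesses submitted so far. At the end, choose $b_N$ in the same way and also orthogonal to the output. There are at most $3N+1$ constraints, so this is possible.

Let $T$ be the resulting embedded chain and $v^k=u^k-Tu^k$. The answer to call $k$ is

$$\tilde v^k=v^k-\sum_{i>k}\langle v^k,b_i\rangle b_i .$$

Since $u^k$ is orthogonal to $b_k,\dots,b_N$, this vector depends only on $u^k$ and $b_0,\dots,b_k$. It can therefore be given before the later vectors are chosen.

By Lemma 3(iv), the part of $v^k$ along $b_k,\dots,b_N$ has norm $\lambda|\xi_k|$. The guess $w^k$ has no such part. Thus

$$\|\tilde v^k-v^k\|=\lambda|\xi_{k+1}|=q_k\lambda|\xi_k|\le q_k\|w^k-v^k\|,$$

and the answer is admissible.

The output has $u_N=0$, so its variables in (16) satisfy $\xi_{N+1}=0$ and $\xi_0=c$. Lemma 3(ii) gives

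$$0=\pi c+\sum_{i=0}^Na_i\Big(\prod_{j>i}r_j\Big)v_i .$$

By the Cauchy–Schwarz inequality, (17) and Lemma 3(iii),

$$\|u-Tu\|\ge\frac{\pi c}{\sqrt M}=\frac{\pi(1+\pi)}{\lambda M}D .$$

For $\lambda<1$ we have $\pi=\lambda\rho_N$. For $\lambda=1$ we have $\pi=1$ and $M=1+\sum_{k<N}t_k$. In both cases the right-hand side equals $\mathcal E_ND$. □

**Corollary 1** *In the setting of Theorem 4, let each of the $N$ calls have the same factor $q\in(0,1)$. Consider a method that groups the calls into inner loops of prescribed lengths. Each loop keeps the point fixed, feeds every answer back as the next guess, and reports only its last answer. If some loop has length at least two, the worst-case residual of the method is strictly larger than $\mathcal E_ND$.*

*Proof* A loop of length $m$ can produce any admissible answer to a $q^m$-call. To see this, let its first $m-1$ answers move straight towards the true value, each by the factor $q$. So Theorem 4 applies with the merged factors.

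Write $r(p)=(\lambda+p)/(1+\lambda p)$ and $t(p)=(1-p)/(1+p)$. For $p,p'\in(0,1)$,

$$r(pp')-r(p)r(p')=\frac{\lambda(1-\lambda)(1-p)(1-p')(1-pp')}{(1+\lambda pp')(1+\lambda p)(1+\lambda p')},\qquad t(pp')=\frac{t(p)+t(p')}{1+t(p)t(p')}.$$

Hence every merger strictly increases $\rho_N$ when $\lambda<1$, and strictly decreases $\sum t_k$ when $\lambda=1$. In both cases it strictly increases the value in (3). □

The next corollary shows that the count in Theorem 3 has the right order when $\varepsilon\le D/\theta^2$, for general firmly nonexpansive maps.

**Corollary 2** *Let $\theta\ge3$. Consider firmly nonexpansive maps $P$, in dimension at least $3N+2$, with a fixed point $u^*$ of norm $D$ and with $\|u-u^*\|\le\theta\|u-Pu\|$ for all $u$. If a deterministic method guarantees $\|u-u^*\|\le\varepsilon$ after $N$ $q$-calls for $2P-I$, then*

$$N\ge\frac\theta{6t}\log\frac{2D}{\theta\varepsilon}.$$

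*Proof* Apply Theorem 4 with $\lambda=1-2/\theta$, and let $P=(I+T)/2$. The error bound holds because $\|u-Tu\|\ge(1-\lambda)\|u-u^*\|$. The output satisfies

$$\|u-u^*\|\ge\frac{\mathcal E_ND}{1+\lambda}\ge\frac2\theta\,r^ND,\qquad r=\frac{1-\mu}{1+\mu},\quad \mu=\frac t{\theta-1}\le\frac12 .$$

Finally, $\log(1/r)\le4\mu\le6t/\theta$. □

A method for (1) can do more than call the PDA step. It can use $f$ and $K$ freely, and it can call $\mathscr G$ anywhere. This does not improve the order of convergence.

**Theorem 5** *Let $\ell=\sqrt{\tau\sigma}L\in(0,1)$, $q\in[0,1)$, $D>0$ and $d\ge6N+2$. Take*

$$\mathcal X=\mathbb R^d,\qquad \mathcal Y=\mathbb R^d\times\mathbb R^d,\qquad f=0,\qquad Kx=\tfrac L{\sqrt2}(x,-x).$$

*Consider a deterministic method that knows these data and accesses $g$ only through $N$ calls of $\mathscr G$. Then there are a function $g$, the indicator of an affine subspace, with $\operatorname{dist}_G(0,\widehat{\mathcal U})=D$, and answers satisfying Assumption 1, for which the output $u$ obeys*

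$$\|u-Pu\|_G\ge\ell\sqrt{\frac{1-\ell}2}\ \frac D{1+2Nt}.$$

*Proof* Use the chain with $\lambda=1$, $n=2N$, $q_N=0$ and all other $q_i=q$. Then $M=1+2Nt$. Embed it in $\mathbb R^d$ as $T$, with linear part $U$ and fixed point $p^*$. Let $g$ be the indicator of $\{(p,Tp):p\in\mathbb R^d\}$. Since $T$ is an affine isometry,

$$\operatorname{prox}_{\sigma g}(p,p')=\tfrac12\big(p+T^{-1}p',\ p'+Tp\big).$$

A saddle point must have $y=(p^*,p^*)$ and $(I-U^*)x=0$, which forces $x=0$. So it is unique, and we choose $c$ so that its $G$-norm $\sqrt{2/\sigma}\,\|p^*\|$ equals $D$.

Let $I_k=\{0,\dots,k-1\}\cup\{2N-k+1,\dots,2N\}$, and let $k<N$. Suppose that a vector of $\mathbb R^{n+1}$ is supported in $I_k$. Then $\xi_{N+1}=0$, so its image under $T_0$ vanishes at the indices $N<i\le2N-k$. By Lemma 3(iv), the norm of the image outside $I_{k+1}$ is $q$ times its norm outside $I_k$.

The same is true for $T_0^{-1}$. Indeed, each reflection in (16) is its own inverse, so $T_0^{-1}=JT_0J$, where $J$ reverses the order of the indices. This reversal preserves every $I_k$.

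At call $k$ the method submits $\bar y$ and a starting point, which make four vectors of $\mathbb R^d$. Choose $b_k$ and $b_{2N-k}$ orthogonal to each other, to the earlier $b_i$ and to all vectors submitted so far. Answer with $\operatorname{prox}_{\sigma g}(\bar y)$ after deleting, in both blocks, its components along $b_i$ for $i\notin I_{k+1}$. As in Theorem 4, this answer depends only on vectors already chosen. It satisfies Assumption 1 by the preceding two paragraphs, since the starting point has no components along $b_i$ for $i\notin I_k$.

If the output is $u=(x,(p,p'))$, choose $b_N$ in the same way and also orthogonal to $p$. There are at most $6N+1$ constraints. For the coordinates of $p$ we then have $\xi_{N+1}=0$. With $v=p-Tp$, Lemma 3(ii) gives

$$c=\xi_0+\xi_{2N+1}=\sum_{i>N}a_iv_i-\sum_{i\le N}a_iv_i .$$

Hence

$$\|p-Tp\|\ge\frac c{\sqrt M}=\frac{2\|p^*\|}M=\frac{\sqrt{2\sigma}\,D}{1+2Nt}. \tag{18}$$

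Write $u-Pu=(e_x,e_y)$. Since $e_x=\tau K^*y$, we have $\|p-p'\|=\sqrt2\|e_x\|/(\tau L)$. Since $\hat y$ lies on the graph of $T$, we have $\|p'-Tp\|\le\sqrt2\|e_y\|$. Moreover,

$$\|u-Pu\|_G^2\ge(1-\ell)\big(\|e_x\|^2/\tau+\|e_y\|^2/\sigma\big).$$

Therefore

$$\|p-Tp\|\le\frac{\sqrt{2\sigma}}\ell\Big(\frac{\|e_x\|}{\sqrt\tau}+\frac{\|e_y\|}{\sqrt\sigma}\Big)\le\frac{2\sqrt\sigma}{\ell\sqrt{1-\ell}}\,\|u-Pu\|_G .$$

Comparison with (18) completes the proof. □

## 6 Applications to some convex optimization models

### 6.1 Composite subproblems

Let $g=g_1+g_2$ with both terms convex. Suppose that the proximal mapping of $g_1$ is available and that $\nabla g_2$ is $L_g$-Lipschitz. The smooth part of the $y$-subproblem is $1/\sigma$-strongly convex, with condition number at most $\kappa=1+\sigma L_g$.

One proximal gradient step of length $2\sigma/(1+\kappa)$ satisfies Assumption 1 with $q=(\kappa-1)/(\kappa+1)$, so that $t=1/\kappa$.

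For FISTA, [3, Theorem 4.4] bounds the objective error after $l$ iterations by $2\kappa\|y_{\rm in}-\hat y\|^2/(\sigma(l+1)^2)$. By strong convexity,

$$\|y_l-\hat y\|\le\frac{2\sqrt\kappa}{l+1}\,\|y_{\rm in}-\hat y\| .$$

A block of $l=\lceil4\sqrt\kappa\rceil$ iterations is thus one call with factor strictly below $q=1/2$. With this fixed inner budget, both parts of Theorem 2 apply, and the residual after $N$ outer iterations is at most $3D/(N+3)$. This does not conflict with Corollary 1, since FISTA carries momentum within a block and is not a repetition of one call.

### 6.2 Fused LASSO and TV-$\ell_2$ restoration

The two models in [14, Section 5] that need an inner solver have the form above:

- for the fused LASSO, $g(y)=\mu_1\|y\|_1+\frac{\mu_2}2\|Ay-b\|^2$ and $L_g=\mu_2\|A\|^2$;
- for box-constrained restoration with anisotropic total variation, $g$ is the indicator of the box plus $\frac1{2\mu}\|Ay-b\|^2$, and $L_g=\|A\|^2/\mu$.

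Their KKT mappings are shown in [14] to be piecewise polyhedral, so (15) holds. Given $\theta$, Theorem 3 with FISTA blocks reaches distance $\varepsilon$ using $\mathcal O(\theta\log(D/\varepsilon))$ products with $K$ and $K^*$, and $\mathcal O(\theta\sqrt\kappa\log(D/\varepsilon))$ gradients of $g_2$.

### 6.3 Other splittings and randomized solvers

Theorem 1 applies directly to the Peaceman–Rachford map $(2\operatorname{prox}_{\sigma g}-I)(2\operatorname{prox}_{\sigma f}-I)$, which underlies Douglas–Rachford splitting. When $\operatorname{prox}_{\sigma f}$ is exact, a guess for the value of this map is equivalent to a guess for the second proximal point. One call of $\mathscr G$ is then a $q$-call.

The last assertion of Theorem 1 covers inner solvers that contract only in mean square, such as randomized Kaczmarz steps for a quadratic subproblem.

## 7 Conclusions

When the inner solver contracts from any starting point by a known factor, one call per iteration gives a primal-dual method with an $\mathcal O(1/N)$ nonergodic residual, without an error test or a correction step. For fixed-point problems in high-dimensional Hilbert space, formula (3) is the exact value of such calls to a deterministic method.

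The results have several limits. The solver must accept a starting point in $\mathcal Y$, which excludes solvers that can be warm started only in an auxiliary dual variable. The restart length uses the modulus $\theta$. The lower bounds concern deterministic methods that receive only the points returned by the solver, so they do not cover methods such as I-PDA that also receive subgradients. For problem (1) itself, the best constant remains open.
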